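# Minimax rates for testing normality from a few replicates, with application to iTRAQ control experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in quantitative mass spectrometry relies on normal errors. This assumption has to be checked on thousands of peptides, each with its own mean and variance and only a few replicates. For every number $n$ of replicates, this paper determines the exponent of the minimax rate at which nonnormality can be detected, in Kolmogorov distance, as the number $N$ of peptides grows. If the errors have a common shape, the rate is slower than every power of $N$ for $n\le3$, is $N^{-1/8+o(1)}$ for $n=4$, and is $N^{-1/4+o(1)}$ for all $n\ge5$. If the shape may vary between peptides, the rate is slower than every power for $n\le5$ and is $N^{-1/4+o(1)}$ for all $n\ge6$. One test, whose null distribution is free of parameters, attains all these exponents. No moments or densities are assumed.

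## 1. Introduction

In an iTRAQ control experiment, one biological sample is measured under several labels, which gives a few replicate intensities for each of many peptides. Mandel, Askenazi, Zhang and Marto (2013) used two such experiments, of about 2150 pairs each, to estimate the variance function of a mass spectrometer. Their estimator, confidence intervals and $p$-values all assume normal errors.

They noted that their graphical check of this assumption had no theoretical basis. In its place they proposed collecting triplets and reducing each to a ratio that is Cauchy under normality, whatever the mean and variance. The proposal raises a design question: how small a departure from normality can such an experiment detect, and how does this depend on the number of labels?

Testing the type of a distribution from many small samples is a problem that goes back to Kolmogorov; see Petrov (1956). Zinger (1956) proved that for $n\ge6$ the standardized residuals are uniform on their sphere only if the parent law is normal. For refinements see Zinger and Linnik (1964), Prokhorov (1965) and Kagan, Linnik and Rao (1973, Chapter 13). When the center is known, three observations suffice [Letac (1981)]. Tests that pool many samples were given by Wilk and Shapiro (1968) and Jiménez-Gamero (2024). To our knowledge, the minimax rate has not been found for any $n$. The usual route to Zinger's theorem gives no power rate, because it ends with Cramér's decomposition theorem, which is only logarithmically stable [Maloshevskii (1968)].

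We show that the smallest detectable departure is $N^{-\gamma+o(1)}$, with $\gamma$ as in Table 1. In particular, no analysis of triplets achieves a power rate.

**Table 1.** *The minimax exponent $\gamma$*

| Replicates | $n\le 3$ | $n=4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|---|
| Common error shape | 0 | 1/8 | 1/4 | 1/4 |
| Arbitrary error shapes | 0 | 0 | 0 | 1/4 |

Section 2 describes the model and the test and states the results. Section 3 constructs the alternatives that give the lower bounds, and Section 4 discusses limitations. The upper bounds are proved in the appendices.

## 2. Testing the normal assumption

### 2.1. The model

Let $Y_i=(Y_{i1},\dots,Y_{in})$, $i=1,\dots,N$, be independent random samples from distributions $F_i$ on the line. The null hypothesis is
$$F_i=N(\mu_i,\sigma_i^2),\qquad i=1,\dots,N,$$
with $\mu_i$ and $\sigma_i>0$ unrestricted. It includes every variance function model $\sigma_i^2=h(\theta,\mu_i)$. We use one symbol for a measure and its distribution function, and write $\Phi$ and $\varphi$ for the standard normal law and density. Nonnormality is measured by
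$$\rho(F)=\inf_{\mu,\sigma}\sup_x|F(x)-\Phi\{(x-\mu)/\sigma\}| .$$

There are two classes of alternatives at distance $s$.

- *Common shape:* $Y_{ij}=\mu_i+\sigma_ie_{ij}$, where $e_{ij}\sim F$ and $\rho(F)\ge s$.
- *Arbitrary shapes:* $N^{-1}\sum_i\rho(F_i)\ge s$.

For either class, let $\rho_N^*$ be the infimum of those $s>0$ for which some test of level $0.05$ has power at least $0.95$ against the whole class. Clearly $\rho_N^*\le1$, and $\rho^*_N$ does not increase with $n$.

### 2.2. A test based on the signs of contrasts

Let $\mathcal C_n$ consist of the intersections of at most $n$ half-spaces $\{c^Ty>0\}$ or $\{c^Ty\ge0\}$ with $\sum_jc_j=0$. The test rejects for large values of
$$\hat D=\sup_{B\in\mathcal C_n}\Big|\frac1N\sum_i1\{Y_i\in B\}-\Phi^{\otimes n}(B)\Big| .$$
The null distribution of $\hat D$ depends only on $n$ and $N$. Its population version is
$$D_n=\sup_{B\in\mathcal C_n}\Big|\frac1N\sum_iF_i^{\otimes n}(B)-\Phi^{\otimes n}(B)\Big|,$$
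written $D_n(F)$ under a common shape $F$. Note that $D_n\le D_{n+1}$.

### 2.3. The minimax rates

**Theorem 1.** *For each fixed $n\ge2$ and each class of alternatives, $\rho_N^*=N^{-\gamma+o(1)}$ as $N\to\infty$, with $\gamma$ given in Table 1. The test based on $\hat D$ attains these exponents.*

The upper bounds follow from a quantitative form of the characterization of the normal law.

**Theorem 2.** *For every $\kappa\in(0,1/4)$ there is a constant $C$ such that, for all distributions and all $N$,*
$$\rho(F)\le CD_4(F)^{1/4-\kappa},\qquad \rho(F)\le CD_5(F)^{1/2-\kappa},\qquad \frac1N\sum_i\rho(F_i)\le CD_6^{1/2-\kappa}.$$

The first two inequalities are proved in Appendices B and C, and the third in Appendix D.

To deduce the upper bounds, note that $\mathcal C_n$ is a Vapnik–Chervonenkis class. Symmetrization and chaining, which need only independence, give $E|\hat D-D_n|\le C_nN^{-1/2}$ [van der Vaart and Wellner (1996)]. By Markov's inequality, the critical value is at most $20C_nN^{-1/2}$, and the power is at least $0.95$ once $D_n>40C_nN^{-1/2}$. Theorem 2 converts this condition into the stated rates.

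### 2.4. An application to the iTRAQ protocol

iTRAQ reagents come in sets of four and eight labels. Up to factors $N^{o(1)}$, halving the detectable departure from a common shape takes 256 times as many peptides with four labels, and 16 times as many with eight. If the error shape may change from peptide to peptide, four labels give no power rate, while eight retain the exponent $1/4$. No fixed number of labels improves on that exponent.

## 3. Alternatives that are hard to detect

### 3.1. Reduction to residual directions

For $y\in\mathbb R^n$, let $r$ be the length of the residual vector $(y_j-\bar y)_j$ and $\omega$ its direction. Then $\omega$ lies on the unit sphere $\mathbb S$ of the contrast space $\mathbb V$. Integrals and densities on $\mathbb S$ refer to the uniform probability, which is the null law of $\omega$. Below, $c$ and $C$ denote positive constants that may change from line to line.

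We use the Hunt–Stein theorem [Lehmann and Romano (2005), Sections 6.5 and 8.5]. In a dominated problem invariant under an amenable group, it replaces any test by an invariant one whose power lies between the infimum and supremum of the original power on each orbit. Our alternatives have densities, and the group of separate increasing affine maps of the $N$ samples is solvable. It therefore suffices to consider tests based on the $N$ directions.

If the parent has density $\ell\varphi$, possibly signed, then $\omega$ has density
$$q(\omega)=E\prod_j\ell(\bar Z+r\omega_j),\tag{1}$$
where $\bar Z\sim N(0,1/n)$ and $r\sim\chi_{n-1}$ are independent. The term of (1) that is linear in $u=\ell-1$ is the *ridge sum* $\sum_j\mathcal Au(\omega_j)$, where $\mathcal Au(x)=Eu(\bar Z+rx)$. On polynomials, $\mathcal A$ is a bijection that preserves degree.

**Lemma 1.** *Let $G_t$ have density $(1+tu_1+\dots+t^du_d)\varphi$, where the $u_k$ are polynomials of normal mean zero and $\deg u_1\ge3$. If $q=1+O(t^p)$, then $\rho_N^*\ge N^{-1/(2p)-o(1)}$ for a common shape.*

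*Proof.* The density is positive on $|x|\le c|t|^{-c}$. So its normalized positive part $F$ is within $O(|t|^m)$ of $G_t$ in total variation, for every $m$.

Also $\rho(F)\ge c|t|$. Otherwise, along a sequence $t\to0$, a normal law with parameters within $O(t)$ of $(0,1)$ would approximate $G_t$ to order $o(t)$, which forces $\deg u_1\le2$.

The law of the $N$ directions is within $O(\sqrt N|t|^p+N|t|^m)$ of the null law in total variation. Take $t=N^{-1/(2p)}/\log N$. ∎

### 3.2. Any number of replicates

Take $\ell(x)=1+t\sin kx$, with $k=\log N$ and $t=N^{-1/4}/k$. By (1),
$$|q-1|\le nte^{-k^2/(2n)}+Ct^2=o(N^{-1/2}),$$
so this alternative cannot be detected.

The function $\varphi(x)\sin kx$ has variation $O(k)$. Its mean is at least $ct$ under $F$, and is $O(e^{-ck^2})$ under any normal law of variance at least $1/2$. Normal laws of smaller variance stay away from $F$. Hence $\rho(F)\ge ct/k$, and $\rho_N^*\ge N^{-1/4-o(1)}$ for both classes.

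### 3.3. Three replicates

Write $\omega_j=\sqrt{2/3}\cos(\vartheta+2\pi j/3)$. A symmetric polynomial on this circle is a combination of the functions $\cos3l\vartheta$, and each of these is a ridge sum of a Chebyshev polynomial.

Let $u_1$ be the Hermite polynomial $\mathrm{He}_4$. Its ridge sum has mean zero and contains only the frequencies $0,2,4$, so it vanishes. Given $u_1,\dots,u_{k-1}$, the coefficient of $t^k$ in (1) is the ridge sum of $u_k$ plus a known symmetric polynomial of mean zero. Choose $u_k$ to cancel that polynomial. Lemma 1 then applies with every $p$, so $\gamma=0$ for $n\le3$.

### 3.4. Four replicates

Let $p_k(\xi)=\sum_j\xi_j^k$. The symmetric polynomials on $\mathbb V$ are freely generated by $p_2,p_3,p_4$. So the dimension of the symmetric spherical harmonics of degree $l$ is the number of solutions of $3i+4j=l$. It is zero for $l=1,2,5$, one for the other $l\le11$, and two for $l=12$.

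Put $\zeta_j=2\omega_j/\sqrt3\in[-1,1]$, and let $P_l$ be the Legendre polynomial. At the pole $\zeta_1=1$, the ridge sum $\sum_jP_l(\zeta_j)$ equals
$$b_l=1+3P_l(-1/3).$$
The values $b_1,\dots,b_6$ are $0,\ 0,\ 20/9,\ 28/27,\ 0,\ 128/81$. For $l\ge7$, Bernstein's inequality $|P_l(\cos\vartheta)|\le\{2/(\pi l\sin\vartheta)\}^{1/2}$ gives $b_l>0.06$.

It follows that a symmetric polynomial of degree $l\le11$ on $\mathbb S$ is the ridge sum of a polynomial of degree at most $l$. In degree 12 there is a nonzero symmetric harmonic $H_*$ orthogonal to all ridge sums, so that $E(H_*\mid\zeta_j)=0$.

**Lemma 2.** *There is a curve $G_t$ as in Lemma 1, with $u_1=3\mathrm{He}_3+\frac65\mathrm{He}_5$, such that*
$$q=1+t^4q_4+O(t^5),\qquad \int H_*q_4\ne0.$$

*Proof.* Consider the formal series $\exp\{\sum_{k=1}^3t^kc_k(-d/dx)\}\varphi$, where $c_k$ is a polynomial without constant term. The corresponding density of the residual vector is $\exp\{\sum t^kC_k(-\nabla)\}\varphi_{\mathbb V}$. Here $C_k(\xi)=\sum_jc_k(\xi_j)$, and $\varphi_{\mathbb V}$ is the standard normal density on $\mathbb V$.

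If $Z$ is homogeneous of degree $l\ge1$ and $g$ is a polynomial, the directional density of $g(\Delta)Z(-\nabla)\varphi_{\mathbb V}$ is
$$E(r^l)\,E\{g(-\chi_l^2)\}\,Z(\omega)+\text{a polynomial of degree less than }l.\tag{2}$$
Indeed, for harmonic $Z$ the directional density of $e^{s\Delta/2}Z(-\nabla)\varphi_{\mathbb V}$ is $(1+s)^{-l/2}E(r^l)Z(\omega)$, and we differentiate at $s=0$. The general case follows by harmonic decomposition.

Give $p_2,p_3,p_4$ the weights $0,3,4$. Newton's identities show that $p_5=\frac56p_2p_3$, and that $p_6=p_3^2/3$ and $p_9=p_3^3/9$ up to terms of lower weight. Take $c_1(x)=3x^3+\frac65x^5$. Then $C_1=(3+p_2)p_3$, and the coefficient of $t$ vanishes by (2).

We can successively choose $c_2$ and $c_3$, of degrees at most 6 and 9, to cancel the coefficients of $t^2$ and $t^3$, because the terms to be cancelled have weights at most 6 and 9. Write $C_2=ap_3^2$ and $C_3=bp_3^3$ up to lower weight, and put $X_l=3-\chi_l^2$. By (2),
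$$\tfrac12EX_6^2+a=0,\qquad \tfrac16EX_9^3+aEX_9+b=0 .$$
Since $EX_6^2=21$, $EX_9=-6$ and $EX_9^3=-612$, we get $a=-21/2$ and $b=39$.

The coefficient of $t^4$ has leading term $E(r^{12})p_3^4$ multiplied by
$$\frac{EX_{12}^4}{24}+\frac{aEX_{12}^2}2+\frac{a^2}2+bEX_{12}=\frac{23985}{24}-\frac{2205}4+\frac{441}8-351=\frac{609}4 .$$
Modulo $p_2$, we have $p_3^4=81e_3^4$ and $p_{12}=3e_3^4-4e_4^3$ in elementary symmetric functions. So the harmonic parts of $p_3^4$ and $p_{12}$ span the symmetric harmonics of degree 12. As $H_*$ is orthogonal to the ridge sum $p_{12}$, it is not orthogonal to $p_3^4$.

Define $G_t$ by truncating the series after $t^3$. This changes the coefficient of $t^4$ only by a ridge sum. ∎

Lemma 1 with $p=4$ now gives $\rho_N^*\ge N^{-1/8-o(1)}$.

### 3.5. Five replicates and arbitrary shapes

Fix $p\ge3$. Let $\mathcal P$ be the space of polynomials of degree at most five in $\mathbf m=(m_1,\dots,m_p)$ that vanish at the moment vectors of all normal laws. Put $m_0=1$.

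**Lemma 3.** *No nonzero element of $\mathcal P$ is nonnegative on $\mathbb R^p$.*

*Proof.* Such an element has even degree, hence degree at most four. It is obtained from a unique symmetric polynomial $P(x_1,\dots,x_4)$ on replacing each $x_j^k$ by $m_k$.

Convolution with $N(\mu,v)$ acts affinely on $\mathbf m$, and acts on $P$ by $\exp(\mu\sum\partial_j+\frac v2\sum\partial_j^2)$. It preserves both nonnegativity and membership of $\mathcal P$, as does dilation. Take leading coefficients in $\mu$, then in $v$, then in the dilation factor. We may thus assume that $P$ is homogeneous of degree $w>0$ and is annihilated by $\sum\partial_j$ and $\sum\partial_j^2$.

Let $k=\lfloor w/2\rfloor$. A variable $m_l$ with $l>k$ enters at most linearly, so by nonnegativity it does not enter. Hence $P$ has degree at most $k$ in each $x_j$.

Such polynomials form a finite-dimensional $\mathfrak{sl}_2$-module, with lowering operator $\sum\partial_j$ and raising operator $\sum(x_j^2\partial_j-kx_j)$. In it $P$ is a lowest weight vector of weight $2w-4k\ge0$. Lowest weights are nonpositive, so this weight is zero and the raising operator also annihilates $P$.

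The commutator of the raising operator with $\sum\partial_j^2$ now shows that $\sum x_j\partial_j^2P=0$. Since
$$\Big[\sum\partial_j^l,\ \sum x_j\partial_j^2\Big]=l\sum\partial_j^{l+1},$$
every power sum of the $\partial_j$ annihilates $P$. By symmetry $P(\partial)P=0$, and so $P=0$. ∎

By the lemma, the evaluation functionals on $\mathcal P$ lie in no closed half-space through the origin. They therefore generate the whole dual space as a convex cone. Consequently there is a finitely supported random $\mathbf m$, equal to $(0,0,1,0,\dots,0)$ with positive probability, under which every element of $\mathcal P$ has mean zero.

Set $\ell=\sum_{k\le p}t^km_k\mathrm{He}_k/k!$. When $\mathbf m$ is the moment vector of $N(\mu,v)$, this is the expansion of the likelihood ratio of $N(t\mu,1+t^2v)$. So the coefficients of $t,\dots,t^p$ in (1) belong to $\mathcal P$, and $Eq=1+O(t^{p+1})$.

Draw $\mathbf m$ independently for each peptide, take positive parts as in Lemma 1, and put $t=N^{-1/(2p)}$. The directions are asymptotically indistinguishable from the null, while $N^{-1}\sum\rho(F_i)\ge ct^3$ with probability tending to one. As $p$ is arbitrary, $\gamma=0$. This completes the lower bounds of Theorem 1.

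## 4. Discussion

The thresholds in Table 1 have algebraic causes. With three replicates, a perturbation can be corrected to every order. With four, the identity $p_5=\frac56p_2p_3$ hides one skewed direction until the fourth order. With varying shapes, departures in different peptides can cancel to every order unless some nonzero nonnegative polynomial in the moments vanishes on the normal family. The lowest possible degree is six, attained by the squared third cumulant.

Theorem 1 determines exponents only. The factors $N^{o(1)}$ and the precise slow rates in the cells with $\gamma=0$ remain open. The constants for $n=4,5$ come from compactness, so finite-sample power needs separate study.

The variances are unrestricted here so that normality is assessed separately from the variance function. If a variance function is imposed, the upper bounds remain valid, but tests that exploit it may do better.

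## Appendix A: Two preliminary bounds

A *kernel* is a function $H$ on $\mathbb S$, regarded as a function of $y$ and set to zero when all coordinates agree. Write $\|H\|_m$ for its $C^m$ norm and
$$\langle H;G_1,\dots,G_n\rangle=\int H\,dG_1\cdots dG_n .$$
In this appendix $F$ is drawn uniformly from $F_1,\dots,F_N$, with $n\ge3$ and $D_n\le\delta\le1/2$.

In a gnomonic chart, a smooth function of compact support is an integral of indicators of orthants against its mixed derivative. These orthants belong to $\mathcal C_n$. A partition of unity gives
$$\Big|E\langle H;F,\dots,F\rangle-\int H\Big|\le C\|H\|_{n-2}\,\delta.\tag{3}$$

Fix a large $m$. Let $\psi_0$ be smooth, even and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Let $\mathcal S_k$ be convolution with $k\psi_0(k\,\cdot)$. Put $\psi=2\psi_0(2\,\cdot)-\psi_0$, let $\Psi$ be its compactly supported primitive, and let $K$ be the sum of the autocorrelations of $\psi$ and $\Psi$.

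For a finite signed measure $\nu$, the inequality $\|g\|_\infty^2\le k\|g\|_{L^2}^2+k^{-1}\|g'\|_{L^2}^2$ gives
$$\|(\mathcal S_{2k}-\mathcal S_k)\nu\|_\infty^2\le\iint K\{k(\tau-\tau')\}\,d\nu(\tau)\,d\nu(\tau').\tag{4}$$
The left side refers to distribution functions.

Let $F_y^\pm$ be the image under $x\mapsto\log|x-y|$ of the restriction of $F$ to $\pm(x-y)>0$. Define $\Theta_k(y)=\max_\pm\|F_y^\pm-\mathcal S_kF_y^\pm\|_\infty$.

**Lemma 4.** *For $k\ge1$, $\ E\int\Theta_k^2\,dF\le C(\delta+k^{-m})\log^2(1/\delta)$.*

*Proof.* We treat the plus sign. Let
$$J_k(y)=1\{y_1,y_2>y_3\}\,K\Big(k\log\frac{y_1-y_3}{y_2-y_3}\Big).$$
This is a signed mixture of indicators from $\mathcal C_3$, with total weight bounded in $k$. Under the null, the log ratio has density proportional to $1/(2\cosh\tau-1)$, so the vanishing moments of $K$ make the null mean $O(k^{-m})$. By (4),
$$E\int\|(\mathcal S_{2k}-\mathcal S_k)F_y^+\|_\infty^2\,dF(y)\le C(\delta+k^{-m}).$$
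Apply Minkowski's inequality over $k,2k,4k,\dots$, stopping at the first $k'\ge1/\delta$. The remainder $\|F_y^+-\mathcal S_{k'}F_y^+\|_\infty$ is at most $C$ times the largest $F_y^+$-mass of an interval of length $2/k'$. The mean square of that mass is at most the probability that the log ratio lies in $[-2/k',2/k']$, which is $O(\delta)$. ∎

## Appendix B: Four and five replicates

Let $n=4$, and let $G_t$ be the curve of Lemma 2. Put $g_l(y)=E\{P_l(\zeta_1)\mid Y_1=y\}$, the other observations being standard normal. This function is continuous. It has bounded variation because $\zeta_1$ is monotone in $y_1$.

Let $F^{\mu,\sigma}$ be the law of $\mu+\sigma Y$ for $Y\sim F$, and consider
$$(\mu,\sigma,t)\mapsto\Big(\int g_l\,d(F^{\mu,\sigma}-G_t)\Big)_{l=1,2,5}.$$
For $F=\Phi$ its derivative at $(0,1,0)$ is triangular and invertible, since $\mathcal A\mathrm{He}_1$, $\mathcal A\mathrm{He}_2$ and $\mathcal Au_1$ have degrees $1,2,5$. For general $F$ the map is continuous and differs from this one by $O(\|F-\Phi\|_\infty)$. By Brouwer's theorem, if $\rho(F)$ is small then after an affine change of variable
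$$F=G_t+W,\qquad \int g_l\,dW=0\quad(l=1,2,5),\qquad |t|+\eta\asymp\rho(F),\tag{5}$$
where $\eta=\sup_x|W(x)|$. Put $\epsilon=\max(\eta,t^2)$.

**Proposition 1.** *For each $\kappa\in(0,1/4)$, we have $D_4(F)\ge\epsilon^{2+\kappa}$ whenever $\rho(F)$ is small enough.*

*Proof.* Suppose $D_4(F)<\epsilon^{2+\kappa}$ along a sequence with $\epsilon\to0$. We shall show that $\eta=o(\epsilon)$ and $t^2=o(\epsilon)$, a contradiction. Put $\lambda=\log(1/\epsilon)$ and $L=\lambda^{2/3}$. The symbols $G,G',G''$ denote measures whose densities are $\varphi$ times fixed polynomials.

*Step 1: terms of higher order.* Since $|dW|\le dF+|dG_t|$, the total variation of $W$ outside $[-L,L]$ is $O(\eta+\epsilon^2)$. On any interval of length $O(\epsilon)$ it is $O(\epsilon)$. Integrating by parts on $[-L,L]$,
$$\int g\,dW=\int g\,d\nu-\int_{-L}^LWg'\,dx,$$
where $\nu$ has total variation $O(\eta+\epsilon^2)$.

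Apply this in $y_1$ and $y_2$. Derivatives of $H$ of order $i$ are at most $C\|H\|_ir^{-i}$, and $r\ge c(|y_j-y_4|+|y_3-y_4|)$. Each variable thus contributes a factor $C(\eta+\epsilon^2)\log(2+L/|y_3-y_4|)$, so
$$|\langle H;W,W,G,G'\rangle|\le C\|H\|_2(\eta+\epsilon^2)^2\log^2\lambda.\tag{6}$$

With three factors $W$, fix $y_4$ and smoothly cut off the region $r\le\epsilon$, which contributes $O(\|H\|_0\epsilon^3)$. Elsewhere $r\ge c(|y_j-y_4|+\epsilon)$. So every term with at least three factors $W$ is
$$O(\|H\|_3\,\epsilon^3\lambda^3).\tag{7}$$

*Step 2: linear terms.* Describe $(Y_2,Y_3,Y_4)$ by its mean $M\sim N(0,1/3)$, its residual length $R\sim\chi_2$ and its uniform residual angle. Define
$$V(x)=EW(M+x),\qquad a_{p,b}(s)=E\{V^{(p)}(sR)R^b\},\qquad a=a_{0,0},\qquad\alpha=\|a\|_\infty .$$
Every $a_{p,b}$ is $O(\epsilon)$, and
$$a_{p,b}'=a_{p+1,b+1},\qquad sa_{p,b}'=a_{p,b+2}-(b+2)a_{p,b},\qquad\|a_{p,b}\|_\infty\le C\|a_{p,b+1}\|_\infty .$$
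The second relation is an integration by parts. The third holds because $\chi^2_{b+2}$ is distributed as $\chi^2_{b+3}$ times an independent beta variable.

Use the Landau–Kolmogorov inequality $\|g'\|_\infty\le C\|g\|_\infty^{1-1/m}\|g^{(m)}\|_\infty^{1/m}$, in $s$ and in $\log|s|$. By induction, $\|a_{p,b}\|_\infty\le C\alpha^\theta\epsilon^{1-\theta}$ for all $p,b\ge0$ and every $\theta\in(0,1)$.

At a fixed angle, $H$ is a function of $T=(y_1-M)/R$ with variation at most $C\|H\|_1$. Integrate by parts in $y_1$, and expand the polynomial weights in Hermite polynomials of $M$ and powers of $R$. This gives
$$|\langle H;W,G,G',G''\rangle|\le C\|H\|_1\alpha^{0.9}\epsilon^{0.1}.$$

Let $\mathcal L_jH$ and $\mathcal Q_{ij}H$ be the integrals of $H$ with $W$ in the indicated positions and $\Phi$ elsewhere. Expand $(G_t+W)^{\otimes4}$, and use (3), (6), (7), Lemma 2 and $|t|\le\epsilon^{1/2}$:
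$$\sum_j\mathcal L_jH+\sum_{i<j}\mathcal Q_{ij}H+t^4\int Hq_4=O\{\|H\|_3(\epsilon^{2+\kappa}+\epsilon^{0.6}\alpha^{0.9})\}.\tag{8}$$

*Step 3: inverting the linear term.* Let $A$ be the image of $W\otimes\Phi^{\otimes3}$ under $\zeta_1=T/(T^2+4/3)^{1/2}$. In terms of $T$, its distribution function is $a$. Moreover $\mathcal L_jH=\int E(H\mid\zeta_j=\zeta)\,dA(\zeta)$.

Given a smooth $h=\sum h_lP_l$ on $[-1,1]$, take $H=\sum_{l\ne1,2,5}h_lP_l(\zeta_1)/b_l$. Sobolev embedding on $\mathbb S$ gives $\|H\|_3\le C\|h\|_6$. The addition theorem gives $E\{P_l(\zeta_1)\mid\zeta_j\}=P_l(-1/3)P_l(\zeta_j)$ for $j\neq1$, so $\sum_j\mathcal L_jH=\int h\,dA$ by (5). Thus (6) and (8) yield
$$\Big|\int h\,dA\Big|\le C\|h\|_6\,\beta,\qquad\beta=\epsilon^2\log^2\lambda+\epsilon^{0.6}\alpha^{0.9}.\tag{9}$$

Fix a small $\sigma>0$ and put $s_0=\epsilon^{-\sigma}$. For large $m$, $\|a-\mathcal S_{s_0}a\|_\infty\le C\epsilon^2$. Applying (9) to the smoothed indicator shows that $|a(s)|\le Cs_0^{C_0}\beta$ for $|s|\le s_0$, where $C_0$ is absolute.

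For $s>s_0$ we use the positivity of $F$. Put $w=1-\exp\{-x^2/(2s_0^2)\}$. Then
$$-a(s)=\int_0^\infty\{1-e^{-x^2/(2s^2)}\}\,dV=\sum_{j\ge1}\pi_j\int_0^\infty w^j\,dV,$$
where $\pi_j\ge0$ and $\sum\pi_j\le1$ by the binomial series. For $j\le m$, the integral is a fixed linear combination of the values $a(s_0/\sqrt i)$, $i\le m$. For $j>m$, its modulus is at most
$$\int_0^\infty w^m|dV|\le\int_0^\infty w^m\,dV+Cs_0^{-2m},$$
since the negative part of $dV$ has uniformly bounded moments.

Negative $s$ are treated alike. Hence $\alpha\le Cs_0^{C_0}\beta$, and the choice $C_0\sigma=0.05$ gives $\alpha\le\epsilon^{1.9}$ eventually. From now on the right side of (8) is $O(\|H\|_3\epsilon^{2+\kappa})$, and $\beta\le C\epsilon^2\log^2\lambda$.

*Step 4: low frequencies.* The function $a(e^\tau)$ is the convolution of $\tilde V(\tau)=V(e^\tau)$ with the law of $-\log R$, and $ER^{i\xi}=2^{i\xi/2}\Gamma(1+i\xi/2)$. Put
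$$\varsigma(\tau)=e^{-\Omega\tau^2}\frac{\sin\Omega\tau}{\pi\tau},\qquad\Omega=c_1\lambda .$$
Its Fourier transform is $1_{[-\Omega,\Omega]}*N(0,2\Omega)$. By Stirling's formula, the quotient of this transform by $ER^{i\xi}$ has $L^2$ norm at most $e^{C\Omega}$, as does its derivative. So the inverse transform of the quotient has $L^1$ norm at most $e^{C\Omega}$. For small $c_1$,
$$\|\tilde V*\varsigma\|_\infty\le e^{C\Omega}\alpha\le\epsilon^{3/2}.$$

The function $V$ is entire and is $O(\epsilon)$ on horizontal strips. If $\tau_0\le\log L$, then $\tilde V=O(\epsilon)$ on the rectangle $|\Re\tau-\tau_0|\le1$, $|\Im\tau|\le1/L$. Split the sine into exponentials and shift their contours to the top and bottom of this rectangle. The residue at $\tau_0$ gives
$$|\tilde V(\tau_0)-\tilde V*\varsigma(\tau_0)|\le C\epsilon Le^{-\Omega/(2L)}.$$

The same applies on the negative axis, so $|V|\le C\epsilon\exp(-c\lambda^{1/3})$ on $[-L,L]$. The tails of $G_t$ beyond $\pm L/2$ are $O(e^{-cL^2})$, also after convolution with the law of $M$, and those of $F$ are monotone. The same bound therefore holds for $\|V\|_\infty$ and for the total variation of $W$ outside $[-L/2,L/2]$.

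Now split $W$ with a smooth frequency cutoff at $\lambda^{1/8}$. Recovering the low part from $V$ costs only a factor $\exp(C\lambda^{1/4})$. For the high part, move the cutoff to the test function. For every $m$,
$$\Big|\int Wg\,dx\Big|\le C\epsilon\lambda^{-m/8}(\|g\|_{L^1}+\|g^{(m)}\|_{L^1}).\tag{10}$$
Cutting off at $\pm L$ and taking $m=40$, we also obtain
$$\Big|\int g\,dW\Big|\le C\epsilon\lambda^{-4}\|g\|_{41}.\tag{11}$$

*Step 5: configurations without ties.* Let $\{i,j,k,l\}=\{1,2,3,4\}$. If $H$ is supported in a fixed compact subset of $\{\omega_i\ne\omega_j,\ \omega_k\ne\omega_l\}$, then
$$|\mathcal Q_{ij}H|\le C\epsilon^2\|H\|_{L^1}.\tag{12}$$
To see this, put $d=y_j-y_i$ and integrate out the other two variables. The result is
$$\sum_\pm\int h_\pm(v)\,d_\pm^2\,\varphi(y_i+v_1d)\varphi(y_i+v_2d)\,dv,$$
where $h_\pm$ represents $H$ on the hemisphere $\pm d>0$, and $v$ ranges over a compact set on which $v_1\ne v_2$. Its mixed derivative in $(y_i,y_j)$ has $L^1$ norm at most $C\|H\|_{L^1}$. Two integrations by parts give (12).

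Next let $h$ be smooth and supported in a fixed compact interval $I\subset(-1,1)$. Every circle $\zeta_1=\zeta\in I$ contains configurations without ties. So there is a smooth $\chi_0$, compactly supported among such configurations, with $E(\chi_0\mid\zeta_1)=1$ on $I$.

For $H=h(\zeta_1)\chi_0$ we have $\mathcal L_1H=\int h\,dA$. For $j\ne1$, the pair $(\zeta_1,\zeta_j)$ is a local coordinate system unless the other two coordinates tie. Hence $E(H\mid\zeta_j)$ is obtained from $h$ by integration against a smooth function, and has $C^6$ norm at most $C\|h\|_{L^1}$. By (8), (9) and (12),
$$\Big|\int h\,dA\Big|\le C\epsilon^2\log^2\lambda\,\|h\|_{L^1}+C\epsilon^{2+\kappa}\|h\|_3.\tag{13}$$

*Step 6: intermediate frequencies.* Let $\chi$ be smooth, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. For dyadic $k$ between $k_0\asymp\lambda^{1/10}$ and $k_1\asymp\epsilon^{-\kappa/4}$, put
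$$H_k=J_k\cdot\chi\Big(\frac{y_4-y_3}{y_1-y_3}\Big)\chi\Big(\frac{y_4-y_3}{y_2-y_3}\Big).$$
These kernels are smooth, with $\|H_k\|_{L^1}\le C/k$ and $\|H_k\|_3\le Ck^3$. Their supports lie in a fixed compact subset of $\{\min(\omega_1,\omega_2)>\max(\omega_3,\omega_4)\}$, which avoids the poles $\zeta_j=\pm1$.

Since $k^3\epsilon^\kappa\le C/k$, (12) and (13) show that every term of (8) other than $\mathcal Q_{12}H_k$ and $\mathcal Q_{34}H_k$ is $O(\epsilon^2k^{-1}\log^2\lambda)$.

The term $\mathcal Q_{34}H_k$ is the integral against $W\otimes W$ of
$$\iint_{x_1,x_2>0}\chi\Big(\frac{y_4-y_3}{x_1}\Big)\chi\Big(\frac{y_4-y_3}{x_2}\Big)K\Big(k\log\frac{x_1}{x_2}\Big)\varphi(y_3+x_1)\varphi(y_3+x_2)\,dx .$$
The part with $x_1\ge1$ has all derivatives bounded uniformly in $k$. Two applications of (11) bound its contribution by $C\epsilon^2\lambda^{-8}$. For $x_1<1$, the mixed derivative of the integrand has $L^1(dy_3\,dy_4)$ norm at most $C/x_1$, and $x_2$ ranges over an interval of length $Cx_1/k$. This part contributes $O(\epsilon^2/k)$.

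Equation (8) therefore bounds $\mathcal Q_{12}H_k$. By (6) and (7), replacing its two factors $\Phi$ by $F$ costs $O(k^3\epsilon^{2+\kappa})$. So
$$\langle H_k;W,W,F,F\rangle\le C\epsilon^2(k^{-1}\log^2\lambda+\lambda^{-8}).\tag{14}$$
For each $(y_3,y_4)$, the inner integral here is nonnegative by (4).

*Step 7: conclusion.* Let $x\ge0$ and $y_3,y_4\in[-9,-8]$. Put $\tilde W(\tau)=W(y_3+e^\tau)$. At $\tau=\log(x-y_3)$,
$$W(x)=\mathcal S_{k_0}\tilde W+\sum_{k_0\le k<k_1}(\mathcal S_{2k}-\mathcal S_k)\tilde W+(\tilde W-\mathcal S_{k_1}\tilde W).$$
The first term is $O(\epsilon/\lambda)$ by (10). The cutoff $\chi$ equals one on the smoothing windows, so (4) bounds the square of the $k$th summand by the inner integral in (14). The last term is at most $\Theta_{k_1}(y_3)+Ck_1^{-m}$ in modulus.

Average over the square with respect to $F\otimes F$, which gives it mass at least $c$. Use the Cauchy–Schwarz inequality, (14), and Lemma 4 with $\delta=\epsilon^{2+\kappa}$ and $m$ large. Reflected kernels treat $x<0$. We obtain
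$$\eta\le C\epsilon\lambda^{-1/20}\log\lambda .$$

Finally take $H=H_*$ in (8). The linear terms vanish, and the quadratic terms are $o(\epsilon^2)$ by (6). Lemma 2 then gives $t^4=o(\epsilon^2)$, the required contradiction. ∎

Since $\rho(F)\le C\epsilon^{1/2}$, the first inequality of Theorem 2 follows when $\rho(F)$ is small.

For $n=5$, keep the decomposition (5) and let $H$ be the ridge sum of $u_1$ in five variables. It is nonzero, because $p_5$ is now algebraically independent of $p_2,p_3,p_4$. It has uniformly bounded variation in each $y_j$. Replacing $F$ by $G_t$ one variable at a time gives
$$\langle H;F,\dots,F\rangle-\int H=t\int H^2+O(t^2+\eta).$$
Hence $\rho(F)\le C\{D_5(F)+\epsilon\}\le CD_5(F)^{1/(2+\kappa)}$, which gives the second inequality when $\rho(F)$ is small. The next lemma removes the smallness condition from both.

## Appendix C: From local to global bounds

We need a qualitative statement below the range of Zinger's theorem, and include a proof for want of a published reference. The argument is in the spirit of Beurling's uncertainty principle; compare Hedenmalm (2012).

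**Lemma 5.** *If $D_3(F_j)\to0$, then $\rho(F_j)\to0$.*

*Proof.* Ties have probability at most $D_3$, so eventually $F_j$ has no atom of mass $1/3$ or more. Place its tertiles at $\pm1$, so that
$$(-\infty,-1],\quad[-1,1],\quad[1,\infty)\quad\text{each have mass at least }1/3.\tag{15}$$
The event $(x-1)|Y_1-Y_2|\le2|Y_3-Y_1|$ shows that $F_j(|y|>x)\le C/x+CD_3(F_j)$, so the sequence is tight.

Any limit $F$ is nondegenerate and gives each open set in $\mathcal C_3$ at most its null probability. Thin cones around $\{y_1=y_2\ne y_3\}$ show that $F$ has no atoms. Therefore $\omega$ is uniform under $F^{\otimes3}$. It remains to prove that $F$ is normal, since weak convergence to a continuous law is uniform.

We use two facts about a nonzero holomorphic $g$ bounded on the closed sector $|\arg z|\le\pi/(2\nu)$, $\nu\ge1$.

(a) For $R\ge1$, $\max_{[R,2R]}|g|\ge e^{-CR^\nu}$.

(b) If $\limsup_{x\to\infty}x^{-\nu}\log|g(x)|=-a$, then $|g(x)|\le e^{-ax^\nu}\sup|g|$ for $x>0$.

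Map the sector to a half-plane. Then (a) is the two-constants theorem, since the slit $[R,2R]$ has harmonic measure at least $c/R$ from a fixed point. For (b), apply the Phragmén–Lindelöf principle to $g(z)e^{a'z}$, $a'<a$, first in the two quadrants and then in the half-plane.

*Analyticity.* On the event that $(Y_1-Y_3)/(Y_2-Y_3)$ is positive, its logarithm has density $c_0/(2\cosh\tau-1)$, which is analytic for $|\Im\tau|<\pi/3$. The Fourier transform of this density is $\int\sum_\pm|\hat F_y^\pm|^2\,dF(y)$.

Let $\Sigma=\{|\arg z|<\pi/6\}$. By the Paley–Wiener theorem, for $F$-almost every $y$, $F$ has a density $f$ off $y$ that extends holomorphically to $y\pm\Sigma$. Two such points show that $f$ is real analytic, so $F$ has full support. Letting $y\to-\infty$ shows that $f$ is entire. Plancherel's identity gives
$$\iint_{\mathbb R^2}f(y)|f(y+se^{i\beta})|^2|s|\,ds\,dy=\frac{c_0}{2\cos2\beta-1},\qquad|\beta|<\pi/6.\tag{16}$$

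*Growth.* Integrate (16) over $|\tan\beta|\le1/2$ and use the mean value inequality on unit discs:
$$|f(z)|^2\,F\{y:|y-\Re z|\ge2|\Im z|+3\}\le C.$$
So $f$ is bounded on $|\Im z|\le1$ and on $|\arg z|\le\pi/8$. By (a) and the boundedness of $f'$ on the line, $F[R,\infty)\ge e^{-CR^4}$. The last display then gives $|f(z)|\le\exp\{C(1+|z|)^4\}$.

The entire function $U=f(y)f(y+se^{i\beta})f(y+se^{-i\beta})$ is nonnegative for real arguments. By (16) it is integrable over $\mathbb R^2\times[0,\pi/6]$ with weight $|s|(\pi/6-\beta)$. On a box $[y_0,y_0+1]\times[s_0,s_0+1]\times[0,\pi/6]$, Cauchy's estimates approximate $U$ to within one by a polynomial of degree $d\le C(1+|y_0|+|s_0|)^4$.

If $\max U\ge10$ on the box, Markov's polynomial inequality gives $U\ge\max U/4$ on a cube of side $cd^{-2}$. The weight of that cube is at least $cd^{-10}$. Therefore
$$f(y)|f(z)|^2\le C(1+|y|+|z|)^{40},\qquad z\in y\pm\bar\Sigma.\tag{17}$$

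Translate so that $f(0)>0$, and apply (a) to $f(\pm z)/(1+z)^{20}$. Then $a=-\limsup_{x\to\infty}x^{-3}\log f(x)$ lies in $[0,\infty)$, and each interval $[R,2R]$, $R\geq1$, contains an $s$ with $f(-s)\ge e^{-Cs^3}$. By (17) and (b), applied to $f(z-s)/(1+z)^{20}$,
$$f(x)\le(1+x+s)^{20}\exp\{C_1s^3-a(x+s)^3\}.$$
Taking $R=vx$ gives $a\ge a(1+v)^3-8C_1v^3$ for every $v>0$, so $a=0$.

The disc $|z|\le y/2$ lies in $y-\bar\Sigma$. Hence (17) gives $\log\max_{|z|\le R}|f|\le o(R^3)$ along a sequence $R\to\infty$.

*Identification.* Define the entire function $g$ by
$$g(z^3)=f(z)f(e^{2\pi i/3}z)f(e^{-2\pi i/3}z).$$
By (17), $g$ grows polynomially on the real line, and its maximum modulus is $e^{o(R)}$ along a sequence of radii. The Phragmén–Lindelöf principle in each half-plane shows that $g$ is a polynomial.

So $f$ has finitely many zeros, and $f=Pe^Q$ with polynomials $P,Q$ by Hadamard's theorem. The growth bound and integrability force $\deg Q=2$. After an affine change of variable, $f=P\varphi$.

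With $v=2\cos2\beta-1$, the exponent in (16) is $-\frac32(y+\frac23s\cos\beta)^2-vs^2/3$. As $v\downarrow0$, the integral is therefore of exact order $v^{-1-3\deg P/2}$. Comparison with (16) gives $\deg P=0$. ∎

## Appendix D: Six replicates

Let $F$ be random as in Appendix A, with $D_6\le\delta$ and $\delta$ small. Fix a small $\sigma>0$, put $k=\delta^{-\sigma}$, and choose $m$ with $k^{-m}\le\delta$. Define
$$\theta_F^2=\int\Theta_k^2\,dF+F^{\otimes2}\{y_1=y_2\}+\delta .$$
By Lemma 4, $E\theta_F^2\le C\delta\log^2(1/\delta)$.

*A kernel with nonnegative mean.* Split the sample into triples $y,y'$ with residual lengths $r,r'$. Let $O$ be a uniform rotation about the axis $(1,1,1)$, and let $\chi$ be the cutoff of Step 6. Put
$$H(y,y')=\int_0^\infty\chi\Big(\frac{sr}{k^5}\Big)\chi\Big(\frac{sr'}{k^5}\Big)\big\{e^{-s^2|y-y'|^2}-E_Oe^{-s^2|y-Oy'|^2}\big\}\frac{ds}s .$$
This function is invariant under location and scale. On $\mathbb S$ the braces are $O(s^2)$ near $s=0$. For large $s$, either $\max(r,r')\ge1/2$, so that $s\le k^5$, or the two means are separated and the integrand has Gaussian decay. So $\|H\|_4\le Ck^{C_0}$ with $C_0$ absolute.

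Let $\nu_s=\chi(sr/k^5)F^{\otimes3}$, and let $\varphi_s$ be the $N(0,2s^2I_3)$ density. Averaging over $O$ is an orthogonal projection, so
$$\mathcal E_F:=\langle H;F,\dots,F\rangle=\int_0^\infty\!\!\int|\hat\nu_s(\xi)-E_O\hat\nu_s(O\xi)|^2\varphi_s(\xi)\,d\xi\,\frac{ds}s .$$
This vanishes for normal $F$, and (3) gives $E\mathcal E_F\le Ck^{C_0}\delta$.

It suffices to prove, for each fixed $F$, that
$$\rho(F)\le Ck^{21}\iota,\qquad\iota=\theta_F+\mathcal E_F^{1/2}.\tag{18}$$
Taking expectations and choosing $\sigma$ small then gives the third inequality of Theorem 2. In proving (18) we may assume that $k^{21}\iota$ is small, and normalize $F$ as in (15).

*Tails and high frequencies.* If $|y|\ge Ck$, the interval $[-1,1]$ has length at most $3/|y|$ on the scale $\log|x-y|$, whereas $\mathcal S_kF_y^\pm$ has slope $O(k)$. So $\Theta_k(y)\ge1/8$, and $F(|y|>Ck)\le64\theta_F^2$.

There is also a point $y\le-1$ with $\Theta_k(y)\le2\theta_F$. On $x\ge-1/2$, $F$ is therefore within $2\theta_F$ of a function whose $m$th derivative is $O(k^m)$. The same holds on $x\le1/2$. Hence
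$$\|F-\mathcal S_{k^2}F\|_\infty\le C\theta_F.\tag{19}$$

*A functional equation.* Let $\phi$ be the characteristic function of $F$ conditioned on $[-Ck,Ck]$, and put $\Pi(\xi)=\phi(\xi_1)\phi(\xi_2)\phi(\xi_3)$. For $s\in[k^3,2k^3]$ we have $|\hat\nu_s-\Pi|\le C\theta_F^2$. So $\Pi-E_O\Pi(O\,\cdot)$ has $L^2$ norm at most $Ck^{9/2}\iota$ on $|\xi|\le2k^3$.

Its $m$th derivatives are $O(k^m)$, so smoothing at bandwidth $k^{-2}$ bounds it pointwise by $Ck^8\iota$ on $|\xi|\le k^3$. In this ball, two triples with the same sum and the same sum of squares thus have values of $\Pi$ within $Ck^8\iota$.

With $a,b=(3\pm\sqrt5)/2$, the triples $(0,2,2)$ and $(1,a,b)$ are so related, as are $(a,b,2)$ and $(1,1,3)$. The relation is preserved by common affine maps. On $|\xi|\le c/k$ we have $|\phi-1|\le1/10$, and adding the two relations shows that all third differences of $\log\phi$ there are $O(k^8\iota)$.

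By Whitney (1957), a continuous function on an interval differs from some quadratic by at most a constant times its largest third difference. Use also $\phi(0)=1$, $\phi(-\xi)=\overline{\phi(\xi)}$ and $|\phi|\le1$. We obtain $G=N(\mu,v)$, with $|\mu|\le Ck$ and $0\le v\le Ck^2$, such that
$$e(c/k)\le Ck^8\iota,\qquad\text{where }e(T)=\sup_{|\xi|\le T}|\phi(\xi)-\hat G(\xi)| .$$
The triples $(\xi,0,0)$ and $(2\xi/3,2\xi/3,-\xi/3)$ give $e(T)\le3e(2T/3)+Ck^8\iota$ for $T\le k^3$. Iterating, $e(k^3)\le Ck^{20}\iota$.

*Conclusion.* Bound $\mathcal S_{k^2}(F-G)$ by Fourier inversion; the conditioning costs $O(\theta_F^2)$. Use $|\phi-\hat G|\le Ck|\xi|$ for $|\xi|\le\delta$, the bound on $e$ for $\delta\le|\xi|\le k^3$, and the rapid decay of $\hat\psi_0$ beyond $k^3$. Together with (19) this gives
$$\|F-\mathcal S_{k^2}G\|_\infty\le Ck^{21}\iota .$$
By (15), $G$ then has mass at least $c$ on each side of $[-1/2,1/2]$, so $v\ge c$. Consequently $\|G-\mathcal S_{k^2}G\|_\infty\le Ck^{-2m}$, and (18) follows. ∎

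## References

Hedenmalm, H. (2012). Heisenberg's uncertainty principle in the sense of Beurling. *J. Anal. Math.* **118** 691–702.

Jiménez-Gamero, M. D. (2024). Testing normality of a large number of populations. *Statist. Papers* **65**.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

Letac, G. (1981). Isotropy and sphericity: Some characterisations of the normal distribution. *Ann. Statist.* **9** 408–417.

Maloshevskii, S. G. (1968). Sharpness of an est
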